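# Joint Effects from One-at-a-Time Screening in Gaussian Time Course Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A screening statistic that examines one gene at a time is expected to miss genes that matter jointly but not marginally. The GEE-based screening of Xu, Zhu and Li (2014) is of this type, but it contains a weight matrix across visits, the inverse working correlation. We ask whether weights across visits can undo correlation across genes. We answer this when the covariates form a stationary Gaussian linear network with independent driving noises, the rates of the network lie in a known convex set $K$, and the visits are a fixed time apart. The response is sub-Gaussian with any increasing link, and neither the coefficients nor the network need be sparse.

If arbitrarily slow rates are allowed, every positive definite working correlation misses some joint effect of constant size. Indefinite weights remove this obstacle. With $n$ subjects, $\log p=n^{\xi+o(1)}$ for some $0<\xi<1$, and a sufficiently large multiple of $\log n$ visits, one evaluation of the estimating function retains every covariate with scaled joint effect at least $n^{-\kappa}$, and no inactive covariate, provided $2\kappa<(1-\xi)\omega_K$. Here $\omega_K$ is the probability that planar Brownian motion from the origin reaches the unit circle without touching $e^{-K}$. Under the reverse strict inequality, no procedure with $n^{o(1)}$ visits can guarantee to retain these covariates in a list of size $p^{1-c}$. For a fixed number of visits we identify the exact threshold, allowing a list size proportional to the largest eigenvalue of the covariate covariance.

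**Key words:** Generalized estimating equations; Harmonic measure; Minimax lower bound; Ornstein–Uhlenbeck process; Sure screening property; Working correlation.

## 1 Introduction

Time course genomic studies record many thousands of expression levels on each subject at several visits. For such data, Xu, Zhu and Li (2014) proposed GEE-based screening (GEES), which evaluates a generalized estimating function once, at zero, and keeps the covariates with large components. Each component involves only the response and one gene. As with the independence screening of Fan and Lv (2008), the theory assumes that every active gene has a marginal signal, and the authors add an iterative algorithm for genes that have none. The working correlation is treated as a nuisance, whose misspecification should do no harm.

Screening methods with guarantees for marginally silent covariates use the covariates jointly. Examples are forward regression (Wang, 2009), least squares projection (Wang and Leng, 2016), covariance-insured screening (He et al., 2018), iterated screening (Zhang et al., 2018) and hard thresholding (Guo et al., 2020). Zhu (2026) uses partial residualization for the same purpose in continuous-time regression. These methods are designed for sparse coefficients. For independent observations some structure of this kind is needed. Bradic et al. (2022) showed that, when neither the coefficients nor the relevant row of the precision matrix is sparse, even a coefficient of constant size cannot be tested.

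A separate literature uses dynamics to isolate direct effects. This is possible when single-coordinate updates are observed (Bshouty et al., 2005; Bresler et al., 2018). In discrete-time autoregressions with hidden components, it can be done through algebraic relations among lagged covariances (Chen et al., 2022; Hochsprung et al., 2025). Closest to our starting point, Datta and Stein (2025) recover a confounded slope from the behavior of a cross-covariance at lag zero, using observations whose spacing tends to zero. In a time course study the spacing is fixed, and each gene can influence all the others between two visits.

We ask whether the weight matrix in GEES can nevertheless be chosen so that each component estimates a joint coefficient. For covariates following a stationary Gaussian linear network with independent noises and rates in a known set, we obtain three answers.

1. With a sufficiently large multiple of $\log n$ visits, suitable weights screen polynomially small joint effects, with no sparsity or marginal signal condition. The network may be directed and may contain feedback loops. The attainable exponent is a harmonic measure, and no procedure using $n^{o(1)}$ visits improves it.
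2. With a fixed number of visits there is a positive threshold. One evaluation of the estimating function attains it, including the constant, with a list size proportional to the largest covariance eigenvalue.
3. When arbitrarily slow rates are allowed, the weights in the first result cannot come from a working correlation. Positive definite weights leave an explicit floor, however many visits there are.

The argument uses the duality between linear estimation and optimal recovery (Donoho, 1994). Polyanskiy et al. (2017) combined such a duality with complex analysis in population recovery. Power laws for analytic continuation are developed by Trefethen (2020) and Brown and Grabovsky (2024). Our contribution is to reduce joint screening at a fixed spacing to such a problem, to solve it, and to show that in the worst case the other $p-1$ genes do not improve the threshold.

Section 2 introduces the procedure and Section 3 states its properties. Section 4 evaluates the limits in two examples. Section 5 treats positive definite working correlations, and Section 6 discusses the scope of the results. The proofs are in the Appendix.

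## 2 Lag-weighted GEE screening

### 2.1 The estimating function and the covariate process

Independent and identically distributed subjects $i=1,\ldots,n$ are seen at times $k=1,\ldots,m$, so the gap between visits is the unit of time. Let $Y_i=(Y_{i1},\ldots,Y_{im})^\tau$ be the responses and $X_i=(X_{i1},\ldots,X_{im})^\tau$ the $m\times p$ covariate matrix. Suppose that

$$E(Y_{ik}\mid X_i)=a(X_{ik}^\tau\beta_0), \tag{2.1}$$

where $a$ is strictly increasing. Conditioning on all visits is the usual requirement for a nondiagonal working correlation (Pepe and Anderson, 1994). For a symmetric $m\times m$ matrix $W$, put

$$\widehat G(W)=n^{-1}\sum_{i=1}^nX_i^\tau W\{Y_i-a(0)\mathbf 1\},\qquad g(W)=E\widehat G(W). \tag{2.2}$$

At $\beta=0$ the variance factors in the GEE cancel. Thus $\widehat G(R^{-1})$ is the GEES statistic with working correlation $R$.

The covariates of a subject are the values at the visits of a stationary solution of

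$$dX(t)=-BX(t)\,dt+(2D)^{1/2}dZ(t),\qquad D=\operatorname{diag}(d_1,\ldots,d_p). \tag{2.3}$$

Here $Z$ is a standard Brownian motion, each $d_j$ is positive, and the eigenvalues of $B$ have positive real parts. Each gene has its own noise, and genes regulate one another through $B$; see Varando and Hansen (2020) for such network models. Both $B$ and $D$ are unknown.

Write $\operatorname{sym}(M)=(M+M^\tau)/2$ and let $\|M\|$ be the operator norm. The covariance $\Sigma$ of $X(t)$ satisfies $\operatorname{sym}(B\Sigma)=D$. With $H=\Sigma^{-1/2}B\Sigma^{1/2}$, we have

$$\operatorname{Cov}\{X(t+h),X(t)\}=\Sigma^{1/2}e^{-hH}\Sigma^{1/2}\quad(h\ge0),\qquad D=\Sigma^{1/2}\operatorname{sym}(H)\Sigma^{1/2}. \tag{2.4}$$

The *rates* of the network are the points of the numerical range $\{y^*Hy:y\in\mathbb C^p,\ \|y\|_2=1\}$. Their real parts measure how fast combinations of genes decorrelate, and their imaginary parts measure how fast they oscillate.

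Throughout, $K$ is a fixed compact convex subset of $\{\operatorname{Re}\lambda\ge0\}$ that is symmetric about the real axis and contains at least two real points. Put $\Lambda=\max_K\operatorname{Re}\lambda$, so that $\Lambda\in K$. Let $\mathcal H(K)$ be the set of real square matrices, of any size, with numerical range in $K$.

### 2.2 Choosing the weights

Let $\bar a=\operatorname{Cov}(Y_{ik},X_{ik}^\tau\beta_0)/\operatorname{Var}(X_{ik}^\tau\beta_0)$, with $\bar a=1$ if $\beta_0=0$. This number is positive, and it equals one for the identity link. Define the scaled joint effects and the target set by

$$\theta_j=\bar a\,d_j\beta_{0j},\qquad \mathcal M(\epsilon)=\{j:|\theta_j|\ge\epsilon\}.$$

The vector $\theta$ has the same support and signs as $\beta_0$.

Conditional expectations among Gaussian variables are linear, so $\operatorname{Cov}(X_{il},Y_{ik})=\bar a\operatorname{Cov}(X_{il},X_{ik})\beta_0$, as in Brillinger (1983). Put $w=\bar a\Sigma^{1/2}\beta_0$ and $P_W(z)=\sum_{k,l}W_{kl}z^{|k-l|}$. Pairing the terms $(k,l)$ and $(l,k)$ in (2.2) and using (2.4) gives

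$$g(W)=\Sigma^{1/2}\operatorname{sym}\{P_W(e^{-H})\}w,\qquad \theta=\Sigma^{1/2}\operatorname{sym}(H)w. \tag{2.5}$$

The statistic therefore estimates $\theta$ when $P_W$ approximates $-\log z$.

For a real polynomial $P(z)=\sum_{k<m}P_kz^k$, let $\|P\|_1=\sum_k|P_k|$ and $\Delta_P(\lambda)=P(e^{-\lambda})-\lambda$. Define

$$b(P)=\sup_{H\in\mathcal H(K)}\|\operatorname{sym}\Delta_P(H)\|,\qquad e_m(\delta)=\min_{\deg P<m}\{b(P)+\delta\|P\|_1\}. \tag{2.6}$$

Taking scalar $H$ for the lower bound and using Lemma 7.1(a) for the upper bound,

$$\max_{K\cap\mathbb R}|\Delta_P|\le b(P)\le(1+\sqrt2)\max_K|\Delta_P|. \tag{2.7}$$

Thus $b$ is finite, convex and coercive. The minimum in (2.6) is attained, and $e_m(0)>0$. When $K$ is a real interval, every $H\in\mathcal H(K)$ is symmetric and $b(P)=\max_K|\Delta_P|$.

Let $W_P$ be the symmetric Toeplitz matrix with diagonal entries $P_0/m$ and $k$th off-diagonal entries $P_k/\{2(m-k)\}$. Its polynomial is $P$, and its absolute entries sum to $\|P\|_1$. The lag-weighted procedure selects

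$$\widehat{\mathcal M}_\gamma=\{1\le j\le p:|\widehat G_j(W_P)|>\gamma\}. \tag{2.8}$$

**Remark 1.** *The weights do not depend on the data, and the cost is that of GEES. For large $c$ the matrix $W_P+cI$ is positive definite. The statistic is then the difference of two GEE statistics, with working covariances $(W_P+cI)^{-1}$ and $c^{-1}I$.*

**Remark 2.** *For Gaussian covariates drawn afresh at each visit, $g(W)=\operatorname{tr}(W)\bar a\Sigma\beta_0$. All working correlations then give the same population ranking. The phenomenon studied here requires temporal dependence in the covariates, which is absent from the simulations of Xu, Zhu and Li (2014).*

## 3 Sure screening properties and their optimality

We use the following conditions.

(C1). The covariates follow (2.3), with $H\in\mathcal H(K)$ and $\Sigma_{jj}\le1$ for all $j$.

(C2). Model (2.1) holds, $\operatorname{Var}(Y_{ik})\le1$, and $E\exp[\{Y_{ik}-a(0)\}^2/c_1^2]\le2$ for a constant $c_1\ge2$.

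(C3). $\log p=n^{\xi+o(1)}$ for some $0<\xi<1$.

The within-subject dependence of the responses is otherwise arbitrary. There is no sparsity condition on $\beta_0$, $B$ or $\Sigma^{-1}$, and no marginal signal condition. Collinearity enters through the scale of $\theta$, because (C1) implies $D\preceq\Lambda\Sigma$.

Put $\delta_n=c_2(\log p/n)^{1/2}$, where $c_2$ is a sufficiently large absolute multiple of $c_1$.

**Theorem 1.** *Assume (C1), (C2) and $\log p\le n$. Let $\deg P<m$, $\gamma>0$ and $r=b(P)+\delta_n\|P\|_1$. With probability at least $1-2/p$, we have $\max_j|\widehat G_j(W_P)-\theta_j|\le r$, and the following statements hold.*

*(a) If $\epsilon>\gamma+r$, then $\mathcal M(\epsilon)\subset\widehat{\mathcal M}_\gamma$.*

*(b) If $\gamma\ge2r$, then $\widehat{\mathcal M}_\gamma\subset\mathcal M(\gamma/2)$ and $|\widehat{\mathcal M}_\gamma|\le4\Lambda^2/\gamma^2$.*

*(c) If $\gamma\ge2\delta_n\|P\|_1$, then $|\widehat{\mathcal M}_\gamma|\le4\{\Lambda+b(P)\}^2\lambda_{\max}(\Sigma)/\gamma^2$.*

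**Remark 3.** *The error bound for gene $j$ uses no other gene. Theorem 1 therefore remains true for the measured genes when part of the network, including some active genes, is never measured.*

Our lower bounds hold in a well-conditioned subclass. Let $\mathcal L(\lambda_0)$ consist of the linear models with independent Gaussian errors that satisfy (C1) and (C2), have all $d_j\in[\lambda_0,\Lambda]$, and have all eigenvalues of $\Sigma$ in $[\lambda_0/\Lambda,\Lambda/\lambda_0]$. In this class $\theta_j$ and $\beta_{0j}$ are of the same order.

We call a level $\epsilon_n$ *out of reach* if there is a constant $\lambda_0>0$ such that

$$\inf_{\mathcal L(\lambda_0)}\Pr\{\mathcal M(\epsilon_n)\subset\widehat{\mathcal M}\}\to0$$

for every $c\in(0,1)$ and every sequence of procedures with $|\widehat{\mathcal M}|\le p^{1-c}$. The procedures may be randomized and may use all the data in any way.

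**Theorem 2.** *Assume (C1)–(C3), and fix $m$ and $\epsilon>0$.*

*(a) If $\epsilon>e_m(0)$, let $P$ attain $e_m(0)$ and let $\gamma=\{\epsilon-e_m(0)\}/2$. For all large $n$, with probability at least $1-2/p$,*

$$\mathcal M(\epsilon)\subset\widehat{\mathcal M}_\gamma,\qquad |\widehat{\mathcal M}_\gamma|\le16\Lambda^2\lambda_{\max}(\Sigma)/\gamma^2.$$

*(b) If $\epsilon<e_m(0)$, then $\epsilon$ is out of reach.*

More visits reduce the bias, but they call for larger weights and hence more noise. To describe the balance, let $e^{-K}=\{e^{-\lambda}:\lambda\in K\}$. Run a planar Brownian motion from the origin until it reaches the unit circle, and define the harmonic measure

$$\omega_K=\Pr(\text{the stopped path does not meet }e^{-K}).$$

**Theorem 3.** *Assume (C1)–(C3), and fix $\kappa>0$.*

*(a) Suppose $2\kappa<(1-\xi)\omega_K$. There is a constant $C$ with the following property. If $m\ge C\log n$, $P$ attains $e_m(\delta_n)$ and $\gamma_n=n^{-\kappa}/2$, then for all large $n$, with probability at least $1-2/p$,*

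$$\mathcal M(n^{-\kappa})\subset\widehat{\mathcal M}_{\gamma_n}\subset\mathcal M(n^{-\kappa}/4),\qquad|\widehat{\mathcal M}_{\gamma_n}|\le16\Lambda^2n^{2\kappa}=o(n).$$

*The same holds if $P$ minimizes the convex function $\max_K|\Delta_P|+\delta_n\|P\|_1$.*

*(b) If $2\kappa>(1-\xi)\omega_K$ and $m=n^{o(1)}$, then $n^{-\kappa}$ is out of reach.*

For $\log n\ll m=n^{o(1)}$, the smallest joint effect that can be screened is therefore

$$(\log p/n)^{\omega_K/2+o(1)}.$$

The dimension condition of Xu, Zhu and Li (2014) for marginal signals corresponds to $2\kappa<1-\xi$. The factor $\omega_K<1$ is the exact cost of passing from marginal to joint effects.

**Remark 4.** *The least favorable models have up to $n^{2+o(1)}$ nonzero coefficients, so the lower bounds do not conflict with results for multivariate methods under sparsity. For procedures that rank each gene by a statistic of that gene and the response alone, the same lower bounds hold with only $O(m)$ nonzero coefficients. This is shown after Lemma 7.7.*

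## 4 Examples

**Example 1 (reversible networks).** Take $K=[0,\Lambda]$. Then $B=D\Sigma^{-1}$, and the process is reversible with relaxation rates at most $\Lambda$. The threshold $e_m(0)$ is the error of best uniform approximation of $\log z$ on $[e^{-\Lambda},1]$ by polynomials of degree $m-1$. With $h=\Lambda/(1-e^{-\Lambda})$ and $t=\tanh(\Lambda/4)$, the Appendix shows that

$$e_1(0)=\frac\Lambda2,\qquad e_2(0)=\frac{h-1-\log h}{2},\qquad \frac{\pi t^m}{2m}\le e_m(0)\le\frac{2t^m}{m(1-t)}, \tag{4.1}$$

$$\omega_K=\frac4\pi\arctan(e^{-\Lambda/2}). \tag{4.2}$$

For $\Lambda=1$, the exponent $\omega_K/2$ is about $0.347$, and (4.1) gives the following values.

| Visits $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Threshold $e_m(0)$ | 0.5 | 0.062 | 0.0076 to 0.0130 | 0.0014 to 0.0024 |

**Example 2 (oscillating networks).** For general $K$,

$$\omega_K>0\quad\text{if and only if}\quad\max_K|\operatorname{Im}\lambda|<\pi.$$

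If the maximum is below $\pi$, the compact set $e^{-K}$ misses $[-1,0]$, and Brownian motion can escape near that segment. Otherwise $K$ contains a vertical segment of length $2\pi$, so $e^{-K}$ contains a circle about the origin of radius at most one.

By Theorem 3, polynomially small effects can be screened with $n^{o(1)}$ visits exactly when every permitted oscillation is sampled more than twice per period. This is the aliasing boundary familiar from Phillips (1973).

## 5 GEES: the limit of a working correlation

We now return to positive definite weights. Define

$$e_+=\min_{c\ge0}\ \max_{0\le\lambda\le\Lambda}|\lambda-c\tanh(\lambda/2)|>0,$$

and let $c_*$ be the minimizer.

**Theorem 4.** *(a) Suppose $0\in K$, $p\ge2$ and $0<\epsilon<e_+$. Let $m$ be arbitrary. Let $R$ be positive definite, and either fixed or a continuous function of $\operatorname{Cov}(Y_i)$. There is a Gaussian linear model satisfying (C1) and (C2), with at most two nonzero coefficients, in which $\theta_1\ge\epsilon$ and $g_1(R^{-1})=0$.*

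*(b) Suppose $K=[0,\Lambda]$. For every $m$ there is a positive multiple $W$ of an inverse correlation matrix such that $\max_j|g_j(W)-\theta_j|\le e_++2c_*/m$ under (C1) and (C2).*

Part (a) covers the limits of exchangeable, autoregressive and unstructured moment estimates computed from the residuals at $\beta=0$. Part (b) shows that $e_+$ is the exact floor for reversible networks. For $\Lambda=1$ it is about $0.0196$. By Example 1, three visits with unrestricted weights already give a smaller worst-case threshold than any working correlation with any number of visits.

## 6 Discussion

In a Gaussian network with independent noises, a joint coefficient is determined by how the covariance between the response and one gene changes with the lag. The weight matrix of a GEE statistic can extract it even when the visits are a fixed time apart. Without sparsity, using the genes jointly improves neither the constant in Theorem 2 nor the exponent in Theorem 3.

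These conclusions replace sparsity by a model for the covariates. If the driving noises are correlated, (2.5) still holds with $\theta=\bar aD\beta_0$, but this vector need not have the support of $\beta_0$. We have assumed stationarity, equal spacing and a known set $K$, and we have not studied finite-sample performance on data. Adaptation to $K$, irregular visits, and the exponent when $m$ is a small multiple of $\log n$ remain open.

## References

[1] Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics*, **50**, 615–639.

[2] Bresler, G., Gamarnik, D. and Shah, D. (2018). Learning graphical models from the Glauber dynamics. *IEEE Transactions on Information Theory*, **64**, 4072–4080.

[3] Brillinger, D.R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97–114. Wadsworth.

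[4] Brown, H.J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

[5] Bshouty, N., Mossel, E., O'Donnell, R. and Servedio, R. (2005). Learning DNF from random walks. *Journal of Computer and System Sciences*, **71**, 250–265.

[6] Chen, Y., Wang, Z. and Shen, X. (2022). An unbiased symmetric matrix estimator for topology inference under partial observability. *IEEE Signal Processing Letters*, **29**, 1257–1261.

[7] Crouzeix, M. and Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM Journal on Matrix Analysis and Applications*, **38**, 649–655.

[8] Datta, A. and Stein, M.L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

[9] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, **22**, 238–270.

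[10] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, **70**, 849–911.

[11] Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

[12] He, K., Kang, J., Hong, H.G., Zhu, J., Li, Y., Lin, H., Xu, H. and Li, Y. (2018). Covariance-insured screening. arXiv:1805.06595.

[13] Hochsprung, T., Runge, J. and Gerhardus, A. (2025). Using time structure to estimate causal effects. arXiv:2504.11076.

[14] Pepe, M.S. and Anderson, G.L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Communications in Statistics – Simulation and Computation*, **23**, 939–951.

[15] Phillips, P.C.B. (1973). The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, **1**, 351–362.

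[16] Polyanskiy, Y., Suresh, A.T. and Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

[17] Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

[18] Trefethen, L.N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, **60**, 901–915.

[19] Varando, G. and Hansen, N.R. (2020). Graphical continuous Lyapunov models. *Conference on Uncertainty in Artificial Intelligence*.

[20] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[21] Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association*, **104**, 1512–1524.

[22] Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *Journal of the Royal Statistical Society, Series B*, **78**, 589–611.

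[23] Xu, P., Zhu, L. and Li, Y. (2014). Ultrahigh dimensional time course feature selection. *Biometrics*, **70**, 356–365.

[24] Zhang, N., Jiang, W. and Lan, Y. (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv:1812.01367.

[25] Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.

## 7 Appendix

We first collect three published results and a standard duality. Lemmas 7.3 and 7.4 solve the approximation problem, and Lemmas 7.5–7.7 build the least favorable models. Constants $C$ may change from line to line.

**Lemma 7.1.** *(a) (Crouzeix and Palencia, 2017) If $H\in\mathcal H(K)$ and $f$ is entire, then $\|f(H)\|\le(1+\sqrt2)\max_K|f|$.*

*(b) (Bernstein's inequality; Vershynin, 2018, Section 2.8) If $V_1,\ldots,V_n$ are independent copies of a variable with sub-exponential norm at most $M$, then $\Pr(|\bar V-EV_1|>Mt)\le2\exp\{-cn\min(t,t^2)\}$ for all $t>0$, where $c>0$ is absolute.*

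*(c) (Two-constants theorem; Ransford, 1995, Section 4.3) Let $f$ be analytic near the closure of a bounded open set $\Omega\ni0$. Suppose $|f|\le M_1$ on a Borel set $\Gamma\subset\partial\Omega$ and $|f|\le M_2$ on the rest of $\partial\Omega$. If Brownian motion from $0$ leaves $\Omega$ through $\Gamma$ with probability $\omega$, then $|f(0)|\le M_1^\omega M_2^{1-\omega}$.*

**Lemma 7.2.** *Let $f,f_0,\ldots,f_{m-1}$ be continuous functions on a compact set, and let $\delta>0$. Over either the real or the complex scalars, there is a measure $\nu$ of total variation at most one such that $|\int f_k\,d\nu|\le\delta$ for all $k<m$ and*

$$\int f\,d\nu=\min_{P_0,\ldots,P_{m-1}}\Big\{\Big\|f-\sum_kP_kf_k\Big\|_\infty+\delta\sum_k|P_k|\Big\}.$$

*Proof.* As a function of $f$, the right side is a seminorm. It is at most $\|f\|_\infty$, and its value at each $f_k$ is at most $\delta$. Apply the Hahn–Banach and Riesz representation theorems. □

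**Lemma 7.3.** *If $0<\omega<\omega_K$, there is $C$ such that, for $0<\delta<1$ and $m\ge C\log(1/\delta)$,*

$$\min_{\deg P<m}\{\max_K|\Delta_P|+\delta\|P\|_1\}\le C\delta^\omega.$$

*Proof.* Since $K$ is symmetric, replacing complex coefficients by their real parts does not increase the objective. By Lemma 7.2, the minimum thus equals $\int\lambda\,d\nu$ for a complex measure on $K$ with total variation at most one and $|\int e^{-k\lambda}d\nu|\le\delta$ for $0\le k<m$. Define

$$F(z)=\int_K\int_\Lambda^\lambda\frac{e^{-t}}{e^{-t}-z}\,dt\,d\nu(\lambda),$$

where the inner integral follows a straight segment in $K$. This function is analytic off $e^{-K}$, and $F(0)=\int(\lambda-\Lambda)\,d\nu$.

For small $\eta>0$ let $\Omega=\{z:|z|<1+\eta,\ \operatorname{dist}(z,e^{-K})>\eta\}$. A stopped path that avoids $e^{-K}$ does so by a positive distance. Also, the exit time of the disc of radius $1+\eta$ decreases almost surely to that of the unit disc as $\eta\downarrow0$. We can therefore fix $\eta$ so that Brownian motion leaves $\Omega$ through the circle $|z|=1+\eta$ with probability at least $\omega$.

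On the closure of $\Omega$, $|F|\le\operatorname{diam}(K)/\eta$. For $|z|=1+\eta$,

$$F(z)=\sum_{k\ge1}\frac{z^{-k}}k\int(e^{-k\lambda}-e^{-k\Lambda})\,d\nu(\lambda),$$

so $|F(z)|\le C\{\delta+(1+\eta)^{-m}\}\le2C\delta$ once $m\ge\log(1/\delta)/\log(1+\eta)$. Lemma 7.1(c) gives $|F(0)|\le C\delta^\omega$. Finally, $|\int\lambda\,d\nu|\le|F(0)|+\Lambda\delta$. □

For the lower bounds, call $(H_0,u,w)$ a *$\delta$-hidden triple* with gap $\lambda_0>0$ if $H_0\in\mathcal H(K)$, $\operatorname{sym}(H_0)\succeq\lambda_0I$, $u$ and $w$ are real unit vectors, and

$$|u^\tau e^{-kH_0}w|\le\delta,\qquad|w^\tau e^{-kH_0}u|\le\delta\qquad(0\le k<m).$$

Its *value* is $u^\tau\operatorname{sym}(H_0)w$.

**Lemma 7.4.** *If $\omega>\omega_K$, there are $c,\lambda_0>0$ such that, for every $m$ and every $0<\delta<1$, some $\delta$-hidden triple with gap $\lambda_0$ has dimension at most $2m+4$ and value at least $c\delta^\omega$.*

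*Proof.* The set $K$ is either a real interval or has nonempty interior. Let $K^\circ$ be its relative interior. We claim that, almost surely, a stopped path that meets $e^{-K}$ also meets $e^{-K^\circ}$.

For an interval this holds because planar Brownian motion does not hit points. Otherwise, let $e^{-\lambda}$ be the first point of contact, with $\lambda\in K$. If it lies inside the disc, it is the vertex of a small open cone contained in $e^{-K^\circ}$. The path enters that cone immediately, by the strong Markov property and Blumenthal's zero-one law. If it lies on the circle, then almost surely $\lambda$ is not an endpoint of the segment $K\cap\mathrm i\mathbb R$. In that case $e^{-K^\circ}$ contains all nearby points of the open disc, so the path has already met it. This proves the claim.

Hence there is a nonempty compact $K_0\subset K^\circ$ such that the stopped path avoids $e^{-K_0}$ with probability $\omega_0<\omega$. Choose $\eta>0$ so that the closed $2\eta$-neighborhood $K_1$ of $K_0$, taken in the affine hull of $K$, lies in $K^\circ$. Put $\lambda_0=\min_{K_1}\operatorname{Re}\lambda>0$.

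For any real polynomial $P$, let

$$r=\max_{K_1}|\operatorname{Re}\Delta_P|+\delta\|P\|_1,\qquad f(z)=P(e^{-\eta}z)-P(z)-\eta.$$

Then $f(0)=-\eta$ and $f(e^{-\lambda})=\Delta_P(\lambda+\eta)-\Delta_P(\lambda)$. We have $|f|\le2r$ on $e^{-K_0}$. For an interval this is immediate. In the other case it follows because the Schwarz integral formula gives $|\Delta_P'|\le2r/\eta$ within distance $\eta$ of $K_0$.

Evaluating $f$ at a point of $e^{-K_0}$ shows that $\eta\le2r+2\|P\|_1\le4r/\delta$. Thus $|f|\le6r/\delta$ on the closed unit disc. Apply Lemma 7.1(c) to the disc with $e^{-K_0}$ removed. It gives $\eta\le6r\delta^{-\omega_0}$, and so $r\ge\eta\delta^\omega/6$.

By Lemma 7.2 there is a real measure $\nu$ on $K_1$, of total variation at most one, with

$$\int\operatorname{Re}\lambda\,d\nu\ge\eta\delta^\omega/6,\qquad\Big|\int\operatorname{Re}e^{-k\lambda}\,d\nu\Big|\le\delta\quad(0\le k<m).$$

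By Carathéodory's theorem in $\mathbb R^{m+1}$, we may keep these integrals and take $\nu$ to have masses $\sigma_l\alpha_l$ at points $\lambda_l$, $l\le m+2$. Here $\sigma_l=\pm1$, $\alpha_l\ge0$ and $\sum_l\alpha_l=1$. Set

$$H_0=\bigoplus_l\begin{pmatrix}\operatorname{Re}\lambda_l&\operatorname{Im}\lambda_l\\-\operatorname{Im}\lambda_l&\operatorname{Re}\lambda_l\end{pmatrix},\qquad u=\bigoplus_l\begin{pmatrix}\sqrt{\alpha_l}\\0\end{pmatrix},\qquad w=\bigoplus_l\begin{pmatrix}\sigma_l\sqrt{\alpha_l}\\0\end{pmatrix}.$$

The matrix $H_0$ is normal with spectrum in $K$, so it belongs to $\mathcal H(K)$. Both $u^\tau e^{-kH_0}w$ and $w^\tau e^{-kH_0}u$ equal $\int\operatorname{Re}e^{-k\lambda}d\nu$, and the value is $\int\operatorname{Re}\lambda\,d\nu$. □

**Lemma 7.5.** *Let $H_1\in\mathcal H(K)$ with $S=\operatorname{sym}(H_1)\succeq\lambda_0I$, and let $\zeta$ be the stationary solution of $d\zeta=-H_1\zeta\,dt+(2S)^{1/2}dZ$. Let $u$ be a unit vector and $U$ an orthogonal matrix whose first row is a positive multiple of $u^\tau S^{1/2}$. Put*

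$$D=\operatorname{diag}(u^\tau Su,\lambda_0,\ldots,\lambda_0),\qquad T=D^{1/2}US^{-1/2},\qquad X=T\zeta.$$

*Then $X$ satisfies (C1) and the bounds on $D$ and $\Sigma$ in $\mathcal L(\lambda_0)$. Its first coordinate is $u^\tau\zeta$. For any $w$, we have $w^\tau\zeta=X^\tau\beta$ with $d_1\beta_1=u^\tau Sw$.*

*Proof.* The covariance of $\zeta$ is $I$. Since $T(2S)^{1/2}=(2D)^{1/2}U$, the process $X$ follows (2.3) with $B=TH_1T^{-1}$ and $\Sigma=TT^\tau$. The matrix $\Sigma^{-1/2}T$ is orthogonal, so $H$ has the same numerical range as $H_1$.

The first row of $T$ is $u^\tau$, and the other rows have norm at most one. The eigenvalues of $D$ and $S$ lie in $[\lambda_0,\Lambda]$, which gives the bounds on $\Sigma$. Finally, $D=TST^\tau$ and $T^\tau\beta=w$ imply $D\beta=TSw$. □

**Lemma 7.6.** *Let $V$ be an $N\times N$ Wishart matrix with identity scale and $L>N+3$ degrees of freedom. For fixed $M\succeq0$, the Kullback–Leibler divergence of the law of $V+M$ from that of $V$ is at most $(\operatorname{tr}M)^2/\{4(L-N-3)\}$.*

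*Proof.* From the Wishart density, the divergence equals

$$\tfrac12\operatorname{tr}M-\tfrac12(L-N-1)E\log\det(I+V^{-1}M).$$

With $t=\operatorname{tr}(V^{-1}M)$, the log determinant is at least $\log(1+t)\ge t-t^2/2$. For a unit vector $y$, the variable $1/(y^\tau V^{-1}y)$ is $\chi^2_{L-N+1}$. Diagonalizing $M$ and using Minkowski's inequality, we get

$$Et=\frac{\operatorname{tr}M}{L-N-1},\qquad Et^2\le\frac{(\operatorname{tr}M)^2}{(L-N-1)(L-N-3)}.$$

The terms linear in $M$ cancel, and the bound follows. □

We also need a property of the $m\times m$ matrix $C_\lambda=(e^{-\lambda|k-l|})$ for $\lambda>0$. With $t=\tanh(\lambda/2)$, the Poisson kernel gives

$$\frac{e^{-\lambda|k|}}{t}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\mathrm ik\vartheta}\,d\vartheta}{\sin^2(\vartheta/2)+t^2\cos^2(\vartheta/2)}. \tag{7.1}$$

Hence, in the positive semidefinite order, $C_\lambda/\tanh(\lambda/2)$ is at least $I$ and is nonincreasing in $\lambda$.

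**Lemma 7.7.** *Consider a $\delta$-hidden triple of dimension $q$, gap $\lambda_0$ and value $v>0$, and let $0<\eta<1$. There are a constant $C=C(\Lambda,\lambda_0,\eta)$ and an integer $s\le C(nmq)^2$ with the following property. If $Cm^2\delta^2\le1$ and $\lfloor p/s\rfloor>\ell\ge1$, every procedure with $|\widehat{\mathcal M}|\le\ell$ satisfies*

$$\inf_{\mathcal L(\lambda_0)}\Pr\{\mathcal M((1-\eta)v)\subset\widehat{\mathcal M}\}\le\frac{Cnm^2\delta^2+2}{\log(\lfloor p/s\rfloor/\ell)}.$$

*Proof.* *Step 1: one block.* Let $s=q+1+L$, with $L$ chosen below. Put

$$H_1=H_0\oplus\Lambda I_{1+L},\qquad\tilde u=(\sqrt{1-\eta}\,u,\sqrt\eta,0_L),\qquad\tilde w=(\sqrt{1-\eta}\,w,0,0_L).$$

Apply Lemma 7.5 to $H_1$ and $\tilde u$, with $U=(1\oplus O)(U_0\oplus I_L)$. Here $U_0$ is a fixed orthogonal matrix of order $q+1$ with the required first row. The matrix $O$ is Haar orthogonal of order $q+L$. It is a parameter, common to all subjects.

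Call the first covariate $x=\tilde u^\tau\zeta$ the leader of the block. Let $Y_k=\tilde w^\tau\zeta(k)+\sqrt\eta\,\varepsilon_k$, with independent standard normal $\varepsilon_k$. Then $Y_k\sim N(0,1)$, so (C2) holds. The leader has effect $(1-\eta)v$ for every $O$.

*Step 2: information in the leader.* Let $\mathbf Y$ and $\mathbf x$ collect all $N=nm$ responses and leader values, and write $\mathcal I$ for mutual information. For one subject, the response covariance is at least $\eta I$. The leader covariance is at least $\eta\tanh(\Lambda/2)I$, by (7.1). Each cross-covariance is at most $\delta$ in absolute value. The canonical correlations therefore satisfy

$$\sum_k\rho_k^2\le\frac{m^2\delta^2}{\eta^2\tanh(\Lambda/2)}\le\frac12,$$

provided $C$ is large enough. Hence $\mathcal I(\mathbf Y;\mathbf x)=-\frac n2\sum_k\log(1-\rho_k^2)\le Cnm^2\delta^2$.

*Step 3: information in the rest of the block.* The other covariates form the matrix $\mathbf X'=\sqrt{\lambda_0}\,[\mathbf A,\mathbf A']O^\tau$. The $N\times q$ matrix $\mathbf A$ has centered Gaussian entries of variance at most $1/\lambda_0$. The $L$ columns of $\mathbf A'$ are independent $N(0,\Psi)$ vectors, with $\Psi=I_n\otimes C_\Lambda/\Lambda$, and they are independent of $(\mathbf Y,\mathbf x,\mathbf A)$.

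Because $O$ is Haar distributed, the conditional law of $\mathbf X'$ depends only on $\Gamma=\mathbf A\mathbf A^\tau+\mathbf A'\mathbf A'^\tau$. The chain rule and data processing give

$$\mathcal I(\mathbf Y;\mathbf X'\mid\mathbf x)\le\mathcal I(\mathbf Y,\mathbf x;\mathbf X')\le\mathcal I(\mathbf A;\Gamma).$$

Now $\Psi^{-1/2}\Gamma\Psi^{-1/2}=M+V$, where $V$ is Wishart and independent of $\mathbf A$, and $M$ is a function of $\mathbf A$. By (7.1), $\operatorname{tr}M\le\Lambda\coth(\Lambda/2)\|\mathbf A\|_F^2$. Mutual information is at most the average divergence of the conditional law from any fixed law. Lemma 7.6 and $E\|\mathbf A\|_F^4\le3(Nq/\lambda_0)^2$ thus yield

$$\mathcal I(\mathbf A;\Gamma)\le\frac{3\{\Lambda\coth(\Lambda/2)Nq/\lambda_0\}^2}{4(L-N-3)}\le1$$

for a suitable $L$ of order $(Nq)^2$. The whole block therefore carries information at most $Cnm^2\delta^2+1$ about $\mathbf Y$.

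*Step 4: many blocks.* Take $J_0=\lfloor p/s\rfloor$ independent blocks with independent rotations. Fill any remaining positions with independent scalar processes of rate $\Lambda$ and variance one. Generate the response from a uniformly chosen block $J$. Every resulting model belongs to $\mathcal L(\lambda_0)$.

Average over the rotations. The marginal laws of the covariates and of the responses do not depend on $J$; let $Q$ be their product. Given $J$, the divergence of the data law from $Q$ is the information bounded in Step 3.

Let $\alpha$ be the probability of selecting the leader of block $J$. If the data were drawn from $Q$ independently of $J$, this probability would be at most $\ell/J_0$. Data processing for this event gives

$$\alpha\log(J_0/\ell)-\log2\le Cnm^2\delta^2+1.$$

The infimum in the lemma is at most the average $\alpha$. □

For Remark 4, take $L=0$ and $O=I$. Suppose a procedure keeps the top $\ell$ genes by a one-gene statistic, with ties broken by index. A selected leader is then among the top $\ell$ leaders. That event depends only on the responses and the leaders, so Steps 2 and 4 suffice. The models have at most $q+1$ nonzero coefficients.

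**Proof of Theorem 1.** By the Cauchy–Schwarz inequality, $\|w\|_2^2=\bar a^2\beta_0^\tau\Sigma\beta_0\le\operatorname{Var}(Y_{ik})\le1$. The rows of $\Sigma^{1/2}$ have norm at most one, and $\|\operatorname{sym}H\|\le\Lambda$. Thus (2.5) gives

$$\max_j|g_j(W_P)-\theta_j|\le b(P),\qquad\|g(W_P)\|_2^2\le\{\Lambda+b(P)\}^2\lambda_{\max}(\Sigma).$$

Since $D\preceq\Lambda\Sigma$, we have $d_j\le\Lambda$, and so $\|\theta\|_2^2\le\Lambda\bar a^2\beta_0^\tau D\beta_0\le\Lambda^2$.

Each product $X_{ikj}\{Y_{il}-a(0)\}$ has sub-exponential norm at most $2c_1$. The summands of $\widehat G_j(W_P)$ therefore have norm at most $2c_1\|P\|_1$. Lemma 7.1(b) and a union bound give $\max_j|\widehat G_j-g_j|\le\delta_n\|P\|_1$ with probability at least $1-2/p$.

This proves the error bound and (a). In (b), every selected $j$ has $|\theta_j|>\gamma/2$. In (c), every selected $j$ has $|g_j|>\gamma/2$. The size bounds follow from the bounds on $\|\theta\|_2$ and $\|g\|_2$. □

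**Proof of Theorem 2.** For (a), note that $\delta_n\|P\|_1\to0$ and $b(P)\le b(0)\le\Lambda$. Apply Theorem 1(a) and (c).

For (b), let $\mathcal S\subset\mathbb R^{m+1}$ be the set of vectors $(v,y_0,\ldots,y_{m-1})$ of the form

$$v=u^\tau\operatorname{sym}(H)w,\qquad y_k=u^\tau\operatorname{sym}(e^{-kH})w,$$

where $H\in\mathcal H(K)$, $\operatorname{sym}(H)\succ0$, and $u,w$ are unit vectors. Direct sums show that $\mathcal S$ is convex. Changing the sign of $w$ shows that it is symmetric.

The function $\phi(y)=\sup\{v:(v,y)\in\mathcal S\}$ is finite and concave on a symmetric convex set. The origin is in the relative interior of that set, so $\phi$ has a supergradient $(P_0,\ldots,P_{m-1})$ there. By symmetry, $|v-\sum_kP_ky_k|\le\phi(0)$ on $\mathcal S$. Hence $\|\operatorname{sym}\Delta_P(H)\|\le\phi(0)$ whenever $H\in\mathcal H(K)$ and $\operatorname{sym}(H)\succ0$. Replacing $H$ by $(1-t)H+t\Lambda I$ and letting $t\downarrow0$ extends this to all of $\mathcal H(K)$. Therefore $\phi(0)\ge e_m(0)>\epsilon$.

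Choose $(H,u,w)$ with $y=0$ and $v>\epsilon$. Then $H\oplus H^\tau$, with the vectors $(u,u)/\sqrt2$ and $(w,w)/\sqrt2$, is a $0$-hidden triple of value $v$ that does not depend on $n$. Apply Lemma 7.7 with $\eta=1-\epsilon/v$ and $\ell=p^{1-c}$. The numerator is $2$, and the denominator is $\{c+o(1)\}\log p$ by (C3). □

**Proof of Theorem 3.** For (a), choose $\omega<\omega_K$ with $2\kappa<(1-\xi)\omega$. By (C3), $\delta_n=n^{-(1-\xi)/2+o(1)}$. For $m\ge C\log n$ and either choice of $P$, Lemma 7.3 and (2.7) give

$$b(P)+\delta_n\|P\|_1\le C\delta_n^\omega=o(n^{-\kappa}).$$

Apply Theorem 1(a) and (b).

For (b), choose $\omega>\omega_K$ and $t>0$ with $\omega\{(1-\xi)/2+t\}<\kappa$. Put $\delta=n^{-(1-\xi)/2-t}$. For large $n$, Lemma 7.4 supplies a $\delta$-hidden triple with a fixed gap, dimension at most $2m+4$, and value at least $2n^{-\kappa}$.

Apply Lemma 7.7 with $\eta=1/2$ and $\ell=p^{1-c}$. We have $m\delta\to0$, $\log s=O(\log n)$ and $nm^2\delta^2=n^{\xi-2t+o(1)}=o(\log p)$. The bound tends to zero. □

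**Proof of Theorem 4.** The function $\psi_c(\lambda)=\lambda-c\tanh(\lambda/2)$ is convex on $[0,\Lambda]$ and vanishes at zero. Its maximum modulus is thus the larger of $\psi_c(\Lambda)$ and $-\min\psi_c$. The first decreases linearly in $c$ and is positive at $c=2$. The second is zero for $c\le2$ and strictly increasing afterwards. They are therefore equal at $c_*$, so for some $\lambda_1\in(0,\Lambda)$,

$$\Lambda=c_*t_2+e_+,\qquad\lambda_1=c_*t_1-e_+,$$

where $t_1=\tanh(\lambda_1/2)$ and $t_2=\tanh(\Lambda/2)$.

For (a), put $\rho=\epsilon/e_+$ and $\alpha_*=t_2/(t_1+t_2)$. For $0\le\alpha\le\alpha_*$, apply Lemma 7.5 with

$$H_1=\operatorname{diag}(\lambda_1,\Lambda),\qquad u=(\sqrt\alpha,\sqrt{1-\alpha})^\tau,\qquad w=\rho(-\sqrt\alpha,\sqrt{1-\alpha})^\tau.$$

Let $Y_k=w^\tau\zeta(k)+(1-\rho^2)^{1/2}\varepsilon_k$, and add $p-2$ independent inactive covariates of rate $\Lambda$ and variance one. For every such $\alpha$,

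$$\theta_1=\rho\{(1-\alpha)\Lambda-\alpha\lambda_1\}=\rho\big[e_++c_*\{(1-\alpha)t_2-\alpha t_1\}\big]\ge\epsilon,$$

while

$$g_1(R^{-1})=\rho\{(1-\alpha)\operatorname{tr}(R^{-1}C_\Lambda)-\alpha\operatorname{tr}(R^{-1}C_{\lambda_1})\}.$$

The last expression is positive at $\alpha=0$. It is nonpositive at $\alpha_*$, because $C_\Lambda/t_2\preceq C_{\lambda_1}/t_1$ by (7.1). It is continuous in $\alpha$, also when $R$ depends continuously on $\operatorname{Cov}(Y_i)$. Hence it has a zero.

For (b), let $\sigma_k=(-1)^k$ and $W=c_*(I/m^2+\sigma\sigma^\tau/m)$. This matrix is positive definite and its inverse has constant diagonal. So $W^{-1}$ is a positive multiple of a correlation matrix. Summing the series gives

$$P_W(z)=c_*\left[\frac1m+\frac{1-z}{1+z}+\frac{2z\{1-(-z)^m\}}{m(1+z)^2}\right].$$

Thus $|P_W(e^{-\lambda})-c_*\tanh(\lambda/2)|\le2c_*/m$ for $\lambda\ge0$, and $b(P_W)\le e_++2c_*/m$. The claim follows from (2.5), as in the proof of Theorem 1. □

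**Proof of (4.1) and (4.2).** The best constant approximation to $\lambda$ on $[0,\Lambda]$ has error $\Lambda/2$. The chord of the convex function $-\log z$ on $[e^{-\Lambda},1]$ is $h(1-z)$. Its largest gap is $h-1-\log h$, at $z=1/h$, and the best linear approximation has half this error.

For general $m$, parametrize $[e^{-\Lambda},1]$ by $z=|1+te^{\mathrm i\vartheta}|^2/(1+t)^2$, which is affine in $\cos\vartheta$. Then

$$-\log z=2\log(1+t)+2\sum_{k\ge1}\frac{(-t)^k}{k}\cos k\vartheta.$$

Truncation gives the upper bound in (4.1). The error of any polynomial of degree below $m$ has $m$th cosine coefficient of modulus $2t^m/m$. Such a coefficient is at most $4/\pi$ times the uniform error, which gives the lower bound.

For (4.2), let $t_2=\tanh(\Lambda/2)$. The map $z\mapsto[\{(1-z)/(1+z)\}^2-t_2^2]^{1/2}$ takes the disc slit along $[e^{-\Lambda},1]$ conformally onto the right half-plane. It sends the two sides of the slit to $[-\mathrm it_2,\mathrm it_2]$ and the origin to $(1-t_2^2)^{1/2}$. The exit law from a half-plane is Cauchy, so

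$$\omega_K=1-\frac2\pi\arctan\frac{t_2}{(1-t_2^2)^{1/2}}=\frac2\pi\arccos t_2=\frac4\pi\arctan(e^{-\Lambda/2}).\qquad□$$
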